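# Lifelong Learning of Decision Trees: One Wasted Query per Stored Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are expensive to evaluate, a learner facing many related tasks should use its earlier solutions to decide which features to examine. Balcan, Blum and Nagarajan showed that $m$ decision trees of depth $d$ over $N$ features, assembled from $K$ unknown common parts, can be learned from $S$ examples each with $O(S(KN+mKd))$ feature evaluations. We give a short proof of this theorem, for the same protocol and under the same assumptions. Its amortized case analysis is replaced by one observation: on any example, each stored tree causes at most one query that the tree being learned does not use. Separately, we use this observation to reduce the cost per example from $O(Kd)$ to $O(K+d)$, while learning $O(K\log d)$ targets from scratch.

## 1 Introduction

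In applications such as medical diagnosis, each feature of a data point may require a costly test. A decision tree needs few tests to make a prediction, but standard methods for learning one examine every feature of every training example. Balcan, Blum and Nagarajan [1] showed that a *lifelong learner* can avoid most of this cost when its targets are built from a few shared subtrees, called *metafeatures*. Their learner stores subtrees of earlier targets and examines only the features that these subtrees suggest. When this fails, it learns the target from scratch and stores more subtrees.

In Section 3, we give a simpler proof of their main theorem, which bounds the total cost of this learner (Theorem 1). The original proof has three parts:

1. An induction shows that the learner reconstructs every target expressible through prunings of the stored trees.
2. An amortized analysis bounds the queries made on one example. It separates three types of queries, proves that certain alignments are unique, and tracks the stored trees eliminated at each node.
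3. A second induction, which uses a pathwise variant of the first, bounds the number of failures.

We replace the second part by asking what a stored tree would read if it were *run on the example*. Anything it suggests is either a variable that the learner's own tree tests on that example, or the first other variable that it would read. So it wastes at most one query, and no cases or amortization are needed. We avoid the first part by looking at a single node, the topmost error on a path. The measure of progress in the third part, that each failure captures a new metafeature, is due to [1], and we keep it.

In Section 4, which is not needed for Theorem 1, we put weights on the stored trees (Theorem 4). This gives $O(K+d)$ features per example, a bound left open in [1], at the price of a factor $O(\log d)$ in the number of targets learned from scratch. It also improves the bound that [1] proves by a separate argument for decision lists. Table 1 summarizes the guarantees.

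| Protocol | Targets learned from scratch | Features per example on other targets |
|---|---|---|
| Trees, protocol of [1] (Theorem 1) | $K$ | $Kd+d+1$ |
| Lists only [1, Theorem 5] | $O(K^2)$ | $O(K^2+d)$ |
| Trees, Theorem 4 with $\lambda=\lceil\sqrt d\rceil$ | $8K$ | $O(K\sqrt d+d)$ |
| Trees, Theorem 4 with $\lambda=2$ | $O(K\log d)$ | $8K+d+1$ |

*Table 1: Upper bounds for the protocols discussed in this paper.*

### 1.1 Related Work

The model, the protocol of Section 3 and the asymptotic bound of Theorem 1 come from [1], whose proof is the only earlier one we know. That paper builds on the study of shared metafeatures by Balcan, Blum and Vempala [2]. Later work [4, 7] also bounds how often a lifelong learner must update its representation, but is concerned with sample complexity rather than feature evaluations.

The weight update in Section 4 and its analysis are adapted from Littlestone's Winnow algorithm [5]. Creating weights only when they are first needed is familiar from learning with infinitely many attributes [3]. Multiplicative weights have also been used to predict short lists of labels [6]. Our proofs do not invoke any result from these papers.

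## 2 Preliminaries

The learner receives $m$ tasks in an adversarial order, all over the same $N$ Boolean features, which we also call variables. Each task has a target $g$ and at most $S$ labeled examples. Labels are free. Revealing one feature of one example costs one unit, and a revealed value can be reused.

The learner keeps a collection $\tilde{\mathcal F}$ of *stored trees*, initially empty. On each task it calls a routine UseRep, which tries to fit the data cheaply using $\tilde{\mathcal F}$. If UseRep fails, the learner reveals all features, learns $g$ from scratch, and calls a routine ImproveRep to update $\tilde{\mathcal F}$. This is the (UseRep, ImproveRep)-protocol.

We name a node by the binary string of branches leading to it, so that one name can refer to nodes in several trees. The *ancestors* of $u$ are its proper initial segments, and its depth is its length. No tree tests a variable twice on one path. Table 2 lists the remaining notation.

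| Notation | Meaning |
|---|---|
| $wz$ | Concatenation of the strings $w$ and $z$ |
| $t[u]$ | Variable tested at the internal node $u$ of the tree $t$ |
| $t_w$ | Subtree of $t$ rooted at $w$, so that $t_w[z]=t[wz]$ |
| $f\preceq t$ | $f$ is a *prefix* of $t$: each internal node $z$ of $f$ is internal in $t$, and $t[z]=f[z]$ |

*Table 2: Notation for trees.*

## 3 Decision Trees

A metafeature is a decision tree in which some leaves may be *empty*, that is, unlabeled.

**Definition 1.** For a set $\mathcal F$ of metafeatures, $\mathbb{DT}(\mathcal F)$ consists of the trees obtained as follows. Start from a member of $\mathcal F$, and repeatedly replace an empty leaf by a label or by a copy of a member of $\mathcal F$, until no empty leaf remains.

As in [1], a standard top-down learner is assumed to succeed when it sees all features. This learner makes a node a leaf if the examples reaching it share a label. Otherwise it splits on the variable of highest *gain* on those examples. The gain function is given and computable in polynomial time, and ties are always broken by a fixed order of the variables.

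**Problem Setup 1.** There is an unknown set $\mathcal F$ of $K$ metafeatures, and there are known bounds $s$ and $d$, such that in every task:

1. the target $g$ belongs to $\mathbb{DT}(\mathcal F)$;
2. the top-down learner, given all features of the examples, outputs $g$;
3. $g$ has at most $s$ internal nodes and depth at most $d$.

A task is *solved* by any tree that is consistent with its examples and meets these size and depth bounds.

**Theorem 1** ([1, Theorem 1], with explicit constants). *In Problem Setup 1, the protocol given by Algorithms 1 and 2 solves every task, runs in time $\mathrm{poly}(m,N,K,S,s,d)$, and makes at most*
$$S\bigl(KN+m(Kd+d+1)\bigr)=O\bigl(S(KN+mKd)\bigr)$$
*feature evaluations.*

We first describe UseRep, which grows a tree $\tilde g$ from the top down. To find candidate variables for a node $u$, it places each stored tree over $\tilde g$, rooted at $u$ or at an ancestor of $u$. If the two trees agree on the way down to $u$, the variable lying over $u$ is a candidate. Formally, a tree $t$ with an internal node $z$ **suggests** $t[z]$ at $u$ if, for some $w$,
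$$u=wz\qquad\text{and}\qquad t[v]=\tilde g[wv]\ \text{ for every ancestor } v \text{ of } z. \tag{1}$$
This is the rule computed by the subroutines CONFLICT and INDUCE of [1].

> **Algorithm 1: UseRep** ([1, Algorithm 2])
>
> Let $\tilde g$ be a single empty leaf. While $\tilde g$ has an empty leaf $u$:
>
> 1. If $u$ has depth greater than $d$, or $\tilde g$ has more than $s$ internal nodes, fail.
> 2. If the examples reaching $u$ share a label, give $u$ that label.
> 3. Otherwise, let $\mathcal I(u)$ consist of the variables that are suggested at $u$ by a stored tree and are not tested at an ancestor of $u$. If $\mathcal I(u)$ is empty, fail. If not, evaluate its members on the examples reaching $u$, and split $u$ on the one of highest gain.
>
> When no empty leaf remains, output $\tilde g$.

Failure on an empty $\mathcal I(u)$ is left implicit in [1]. By Steps 1 and 2, any output solves the task. The following lemma is our key observation.

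**Lemma 2.** *Fix a run of UseRep, successful or not, and an example $x$. Let $P$ be the set of variables tested on the path of $x$ in the final $\tilde g$. Over all nodes of this path, each stored tree suggests at most one variable outside $P$. Hence the run evaluates at most $|\tilde{\mathcal F}|+d+1$ features of $x$.*

*Proof.* Suppose $t$ suggests $t[z]\notin P$ at a node $u=wz$ on the path of $x$. By (1), running $t$ on $x$ repeats the tests that $\tilde g$ makes on $x$ from $w$ to $u$, all of which lie in $P$, and then arrives at $z$. Thus $t[z]$ is *the first variable outside $P$ that $t$ reads on input $x$*. This description does not depend on $u$ or $w$, which proves the first claim. The second follows because only suggested variables are evaluated, and $|P|\le d+1$ by Step 1. ∎

We now turn to ImproveRep. Call a node $u$ of $g$ an **error** if Step 3 is executed at $u$ and does not result in $\tilde g[u]=g[u]$. This includes the cases where $u$ is a leaf of $g$ or $\mathcal I(u)$ is empty. A run without errors keeps $\tilde g\preceq g$, so it cannot fail in either Step 1 or Step 3. Every failed run therefore has an error.

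> **Algorithm 2: ImproveRep** ([1, Algorithm 3])
>
> 1. Choose any root-to-leaf path of $g$ that contains an error.
> 2. For each internal node $w$ of this path, add $g_w$ to $\tilde{\mathcal F}$.

The rule in [1] chooses a path with fewer internal nodes in $g$ than in $\tilde g$. Such a path ends at a leaf of $g$ that $\tilde g$ has split, which is an error, so that rule is a special case of Step 1.

**Lemma 3.** *Let $u$ be the topmost error on the chosen path. Then $u$ is internal in $g$ and $g[u]\notin\mathcal I(u)$. Moreover, there is an $f\in\mathcal F$ such that*

*(a) every tree with prefix $f$ suggests $g[u]$ at $u$, and*

*(b) ImproveRep stores a tree with prefix $f$.*

*Proof.* The trees $g$ and $\tilde g$ agree at all ancestors of $u$, so the same examples reach $u$ in both. These examples do not share a label, since Step 3 was executed. Hence $u$ is internal in $g$, and $g[u]$ is the variable of highest gain there. It would have been chosen had it been in $\mathcal I(u)$.

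The split at $u$ belongs to a copy of some $f\in\mathcal F$ in $g$. Let $w$ be the root of this copy, so that $f\preceq g_w$ and $u=wz$ with $z$ internal in $f$. ImproveRep stores $g_w$, which gives (b). If $f\preceq t$, then $t[v]=f[v]=g[wv]=\tilde g[wv]$ for every ancestor $v$ of $z$, and $t[z]=f[z]=g[u]$. This gives (a). ∎

*Proof of Theorem 1.* At a failure, take $u$ and $f$ from Lemma 3. The variable $g[u]$ is missing from $\mathcal I(u)$ and is not tested at an ancestor of $u$, so no stored tree suggested it. By (a), no stored tree had prefix $f$ before this failure. By (b), one does from then on. Different failures therefore give different members of $\mathcal F$, and there are at most $K$ failures.

Each failure costs at most $SN$ evaluations, solves its task from scratch, and stores at most $d$ trees. Thus $|\tilde{\mathcal F}|\le Kd$, and by Lemma 2 each of the $m$ calls to UseRep costs at most $S(Kd+d+1)$.

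For the running time, each call processes $O(s)$ nodes. At each node it checks (1) for at most $Kd(d+1)$ pairs $(t,w)$ and computes at most $N$ gains. Learning from scratch and ImproveRep also take polynomial time. ∎

**Real-valued features.** As in [1], a threshold test can be treated as a Boolean variable. Neither lemma depends on the number of variables, and learning from scratch still reveals only $N$ values per example, so the same bound on feature evaluations holds.

## 4 Weighted Representations

Of the up to $d$ trees stored after a failure, the proof above uses only one. The learner does not know which one, and pays for all of them. Lemma 2 points to a remedy: give the trees weights, and pay only for their total weight.

Assume that $d\ge2$ and that $K$ is known. Fix an integer $\lambda$ with $2\le\lambda\le d$, and let $\beta=1-\frac1{4K}$.

> **Algorithm 3: Weighted UseRep and ImproveRep**
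>
> *UseRep.* Run Algorithm 1, but keep a variable in $\mathcal I(u)$ only if the stored trees suggesting it at $u$ have total weight at least $1$.
>
> *ImproveRep.* Choose a path as in Algorithm 2, and let $u$ be its topmost error.
>
> 1. Multiply by $\lambda$ the weight of each stored tree that suggests $g[u]$ at $u$.
> 2. For each internal node $w$ of the path, store $g_w$ as a new entry of weight $1/d$.
> 3. Multiply all weights by $\beta$.

**Theorem 4.** *In Problem Setup 1, the protocol of Algorithm 3 solves every task in polynomial time. It learns at most $2K(2+\log_\lambda d)$ targets from scratch, and each call to UseRep evaluates at most $4\lambda K+d+1$ features per example.*

*Proof.* The proofs of Lemmas 2 and 3 apply unchanged to the smaller sets $\mathcal I(u)$, as does the existence of an error in a failed run. By Lemma 3, the trees promoted in Step 1 have total weight less than $1$ beforehand. So no weight ever exceeds $\lambda$, and Steps 1 and 2 together increase the total weight $W$ by at most $(\lambda-1)+1=\lambda$. Since $\beta(4\lambda K+\lambda)\le4\lambda K$, we have $W\le4\lambda K$ in every call to UseRep.

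Fix an example, and let $P$ be as in Lemma 2. Each variable outside $P$ that is evaluated on this example is suggested by a set of trees of total weight at least $1$. By Lemma 2, these sets are disjoint for different variables. Hence at most $W+|P|\le4\lambda K+d+1$ features are evaluated.

Now suppose there are $M\ge1$ failures. Some $f\in\mathcal F$ is the metafeature given by Lemma 3 for at least $M/K$ of them. At the first of these, a tree with prefix $f$ is stored with weight $1/d$, by (b). At each later one, this tree is promoted, by (a). Its final weight is at most $\lambda$, and $\beta^K\ge\frac34\ge\lambda^{-1/2}$, so
$$\lambda\ \ge\ \frac1d\,\lambda^{M/K-1}\beta^M\ \ge\ \frac1d\,\lambda^{M/(2K)-1}.$$
This gives $M\le2K(2+\log_\lambda d)$. Finally, at most $Md$ trees are stored, and their weights are rationals of polynomial length, so the running time is polynomial. ∎

With $\lambda=2$, the total number of feature evaluations is
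$$O\bigl(S(KN\log d+m(K+d))\bigr).$$

### 4.1 Decision Lists

For decision lists, [1, Theorem 5] obtains the bound $O(S(K^2N+m(K^2+d)))$ through a specialized update and a case analysis of overlapping sublists. Theorem 4 with $\lambda=\lceil\sqrt d\rceil$ learns at most $8K$ targets from scratch. Since $2K\sqrt d\le K^2+d$, it makes
$$O\bigl(S(KN+m(K^2+d))\bigr)$$
feature evaluations. Thus, when $K$ is known, the weighted protocol saves a factor $K$ in the first term, and it applies to all decision trees.

## 5 Discussion and Open Problems

The decision tree guarantee of [1] follows from two facts: a stored tree wastes at most one query on each example, and a topmost error exposes a metafeature that has not yet been stored. The first fact concerns each stored tree separately, which is why it extends directly to weighted representations.

We do not know whether the two ends of the trade-off can be attained together, that is, whether one protocol can learn $O(K)$ targets from scratch and examine $O(K+d)$ features per example on the rest. It would also be interesting to analyze the weighted protocol in the agnostic model of [1], where the decay of weights may limit the cost of subtrees taken from unrelated targets.
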